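\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\def\P{{\cal P}}
\def\a{\alpha}
\def\ve{\varepsilon}
\def\g{\gamma}
\def\G{\Gamma}
\def\ph{\varphi}
\def\d{\delta}
\def\k{\kappa}
\def\s{\sigma}
\def\D{\Delta}
\def\osc{{\rm osc}\,}
\def\cco{\overline{\rm co}\,}
\def\hf{\hfill{$\Box$}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\noindent{\bf\Large Sharp Error Estimates for Linear Programming Formulations of Deterministic Long-Run Optimal Control Problems in Discrete Time with Free Initial State}

\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small {\bf Abstract.} We consider viable discrete time control systems with compact state and control spaces and continuous data. Their finite horizon and discounted optimal values, normalized and minimized over the initial state, are known to converge to the value of an infinite-dimensional linear program. We determine the speed of this convergence under the same assumptions. The least concave majorant of the cumulative finite horizon error is given exactly by the sensitivity function of the linear program. This function and the maximal cost give best possible upper and lower bounds for the discounted error. It follows that power rates pass from finite horizon values to discounted values without loss, while in the opposite direction a logarithmic loss is unavoidable. The corresponding Tauberian remainder is asymptotically sharp for every rate that does not already force an error $O(1/S)$ on the horizon $S$. We also give a necessary and sufficient condition on the dynamics for the convergence to be uniform over the unit ball of continuous costs.}

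\bigskip

\section{Introduction}

Linear programming (LP) formulations replace an optimal control problem by the minimization of a linear functional over measures satisfying a weak form of the state equation. For deterministic long-run problems they were justified by Gaitsgory and Quincampoix \cite{GQ} in continuous time and by Gaitsgory, Parkinson and Shvartsman \cite{GPS} in discrete time. The long-run result of \cite{GPS} is a limit theorem and contains no estimate of the error. Here we replace it by identities and inequalities that hold for every horizon and every discount factor, and we prove that they are sharp.

As in \cite{GPS}, the system is
\begin{equation}\label{sys}
y(t+1)=f(y(t),u(t)),\quad y(t)\in Y,\quad u(t)\in U(y(t)),\quad t=0,1,\dots
\end{equation}
The set $Y\subset\mathbb R^m$ is nonempty and compact, the map $U(\cdot)$ is upper semicontinuous with compact values in a compact metric space $U_0$, and $f$ is continuous. Hence the set
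$$
G:=\{(y,u)\,|\,y\in Y,\ u\in U(y),\ f(y,u)\in Y\}
$$
is compact. Solutions of \eqref{sys} are called admissible processes. The only further hypothesis, in force throughout the paper, is viability (Assumption A2 of \cite{GPS}):

\medskip
A. {\em For every $y\in Y$ there is $u$ with $(y,u)\in G$.}
\medskip

Given a cost $g\in C(G)$, a horizon $S$ and a discount factor $\a\in(0,1)$, let
$$
V(S,y):=\min\sum_{t=0}^{S-1}g(y(t),u(t)),\qquad V_\a(y):=\min\sum_{t=0}^{\infty}\a^tg(y(t),u(t)),
$$
the minima being over admissible processes with $y(0)=y$. The associated LP problem is
\begin{equation}\label{LP}
g^*:=\min_{\g\in W}\int_G g\,d\g,
\end{equation}
$$
W:=\Big\{\g\in\P(G)\,\Big|\int_G(\ph(f(y,u))-\ph(y))\,d\g=0\ \ \forall\ph\in C(Y)\Big\},
$$
where $\P(G)$ is the set of Borel probability measures on $G$ with the weak$^*$ topology. Define the Ces\`aro and Abel errors by
$$
e_C(S):=g^*-\min_{y\in Y}\frac1SV(S,y),\qquad e_A(\a):=g^*-\min_{y\in Y}(1-\a)V_\a(y).
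$$
Theorem 5.1 of \cite{GPS} states that
\begin{equation}\label{old}
\lim_{S\to\infty}e_C(S)=\lim_{\a\uparrow1}e_A(\a)=0
\end{equation}
and that \eqref{LP} has no duality gap.

To measure these errors, we relax the constraints of \eqref{LP}. For $\d\ge0$, put
$$
W^\d:=\Big\{\g\in\P(G)\,\Big|\int_G(\ph(f(y,u))-\ph(y))\,d\g\le\d\ \ \forall\ph\in C(Y),\ 0\le\ph\le1\Big\},
$$
\begin{equation}\label{LPd}
g^*(\d):=\min_{\g\in W^\d}\int_Gg\,d\g,\qquad \k(\d):=g^*-g^*(\d).
\end{equation}
Replacing $\ph$ by $1-\ph$ shows that $W^0=W$. Our first result is that
\begin{equation}\label{Res1}
x\,\k(1/x)=\hat a(x)\quad\hbox{for all }x>0,
\end{equation}
where $\hat a$ is the least concave majorant on $[0,\infty)$ of the sequence $a(S):=Se_C(S)$, $a(0):=0$.

Define the numbers $\s_1,\s_2,\dots$ and $M_g$ by
\begin{equation}\label{sigma}
\s_1+\dots+\s_S=S\k(1/S)\quad(S\ge1),\qquad M_g:=\max_Gg-g^*.
\end{equation}
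Our second result is that, for every $\a\in(0,1)$,
\begin{equation}\label{Res2}
\sup_{T\ge0}\Big\{(1-\a)\sum_{t=0}^{T-1}\a^t\s_{T-t}-M_g\a^T\Big\}\ \le\ e_A(\a)\ \le\ (1-\a)\sum_{t=0}^\infty\a^t\s_{t+1}.
\end{equation}
For any possible values of $(\s_s)$ and $M_g$, each of these bounds is attained by some system for all $\a$ simultaneously. The lower bound gives the Tauberian inequality
\begin{equation}\label{Res3}
e_C(S)\le\frac1S\sum_{s=1}^S\ \inf_{0<\a<1}\frac{e_A(\a)+M_g\a^s}{1-\a^s}.
\end{equation}
For example, if $e_A(\a)\le C(1-\a)^p$ for all $\a$, then
\begin{equation}\label{power}
e_C(S)\le(1+o(1))\cdot
\begin{cases}
\dfrac{Cp^p}{1-p}\Big(\dfrac{\ln S}{S}\Big)^p,&0<p<1,\\[3mm]
\dfrac C2\,\dfrac{\ln^2S}{S},&p=1.
\end{cases}
\end{equation}
Neither the logarithms nor the constants in \eqref{power} can be improved. Theorem \ref{T3} proves such sharpness for general rates. It also identifies the Abel rates that force the dual of \eqref{LP} to have a bounded Borel solution.

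Finally, let $e_C(S;q)$ be the error for the cost $q\in C(G)$. We show that
\begin{equation}\label{Res4}
\frac{N(S)}S\le\sup_{\|q\|_\infty\le1}e_C(S;q)\le\frac{2N(S)}S,
\end{equation}
where $N(S)$ is a return time, defined in Section \ref{S6}, that depends on the dynamics alone.

The work that followed \cite{GPS} has been mainly concerned with a fixed initial state. In that case the limits need not coincide \cite{Sh}, and LP bounds for them were found in \cite{BGS}. These bounds and \eqref{old} were extended to stochastic systems in \cite{AGG}. Our results, like \eqref{old}, concern the minimum over the initial state. Qualitative Tauberian theorems in dynamic programming go back to Lehrer and Sorin \cite{LS}. General weights were treated by Renault \cite{Ren}, and the convergence assertion (without the estimate) in Theorem \ref{T1}(a) below can also be obtained by the argument of his Proposition 4.2. For uncontrolled systems, the Ces\`aro part of \eqref{old} and the duality are basic facts of ergodic optimization, where it is also known that the dual problem may have no continuous solution; see \cite{Bo}.

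The closest results on rates that we know of are in continuous time. Gr\"une and Wirth \cite{GW} derive rates for discounted values from rates for time averages along trajectories, and linear rates from controllability. The upper bound in \eqref{Res2} is of this Abelian type. Cannarsa, Gaubert, Mendico and Quincampoix \cite[Theorem 4.3]{CGMQ} obtain a linear rate when a certain Hamilton--Jacobi system is solvable. We need no hypotheses of either kind. To our knowledge, the identity \eqref{Res1}, the lower bound in \eqref{Res2} with its sharp consequences, and \eqref{Res4} are new. Borrowed techniques are credited where they are used.

Sections \ref{S2} and \ref{S3} collect facts about value functions, concave majorants and occupational measures. Relation \eqref{Res1} is proved in Section \ref{S4}, relations \eqref{Res2}--\eqref{power} and their sharpness in Section \ref{S5}, and \eqref{Res4} in Section \ref{S6}. Two lemmas on numerical sequences are proved in Section \ref{S7}.

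\section{Preliminaries}\label{S2}

Admissible processes form a closed subset of the compact space $G^{\mathbb N}$, so all minima over processes in this paper are achieved. By Assumption A, every finite admissible process extends to an infinite one. We write $LS$ for the set of bounded lower semicontinuous functions on $Y$, and $\osc\psi:=\sup\psi-\inf\psi$.

\begin{Proposition}\label{P1}
Let $q\in C(G)$ and $\theta_0,\dots,\theta_{n-1}\ge0$. The functions
\begin{equation}\label{DP}
v_n:=0,\qquad v_t(y):=\min_{u:\,(y,u)\in G}\{\theta_tq(y,u)+v_{t+1}(f(y,u))\}\quad(0\le t<n)
\end{equation}
belong to $LS$, and $v_0(y)$ is the minimum of $\sum_{t<n}\theta_tq(y(t),u(t))$ over admissible processes starting at $y$. In particular, $V(S,\cdot)\in LS$.
\end{Proposition}

{\bf Proof.} If $v_{t+1}\in LS$, the expression in braces is bounded and lower semicontinuous on $G$. Its sublevel sets are compact, and their projections on $Y$ are the sublevel sets of $v_t$. Hence $v_t\in LS$. The description of $v_0$ follows by backward induction. \hf

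\begin{Proposition}\label{P2}
If $\d\ge0$, $\g\in W^\d$ and $\psi$ is a bounded Borel function on $Y$, then
$$
\int_G(\psi(f(y,u))-\psi(y))\,d\g\le\d\,\osc\psi.
$$
\end{Proposition}

{\bf Proof.} Let $\nu$ be the image of $\g$ under $f$ minus the $Y$-marginal of $\g$. Then $\nu(Y)=0$. By regularity of $\nu$, the mass $\nu^+(Y)$ is the supremum of $\int\ph\,d\nu$ over continuous $\ph$ with $0\le\ph\le1$, so $\nu^+(Y)\le\d$. Therefore $\int\psi\,d\nu=\int(\psi-\inf\psi)\,d\nu\le\d\,\osc\psi$. \hf

\medskip

The least concave majorant of a sequence $a(0),a(1),\dots$ is
\begin{equation}\label{hull}
\hat a(x)=\sup\Big\{\sum_ip_ia(S_i)\,\Big|\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iS_i=x\Big\},\quad x\ge0,
\end{equation}
where the sums are finite and the $S_i$ are nonnegative integers. The following elementary lemma is proved in the Appendix.

\begin{Lemma}\label{L1}
Let $a(\cdot)$ be nonnegative and subadditive, with $a(0)=0$ and $a(S)/S\to0$. Put $P(\ve):=\max_{S\ge0}\{a(S)-\ve S\}$ for $\ve>0$, and $\s_s:=\hat a(s)-\hat a(s-1)$ for $s\ge1$. Then:

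{\rm (i)} $\hat a(x)=\inf_{\ve>0}\{\ve x+P(\ve)\}$ for $x>0$;

{\rm (ii)} the sequence $(\s_s)$ is nonincreasing and tends to zero;

{\rm (iii)} if $\s_T>\s_{T+1}$, then $a(T)=\hat a(T)$;

{\rm (iv)} $\max_{T\le S}a(T)\le\hat a(S)\le2\max_{T\le S}a(T)$ for $S\ge1$.
\end{Lemma}

\section{Weighted Occupational Measures}\label{S3}

A {\em weight} is a sequence $\theta=(\theta_t)_{t\ge0}$ of nonnegative numbers with sum one. Put
$$
\D(\theta):=\sum_{t=0}^\infty(\theta_t-\theta_{t+1})^+.
$$
Let $D_z$ be the Dirac measure at $z$, and let $\G_\theta$ be the set of the occupational measures $\sum_t\theta_tD_{(y(t),u(t))}$ of all admissible processes, with arbitrary initial states. Define
$$
e(\theta):=g^*-\min_{\g\in\G_\theta}\int_Gg\,d\g.
$$
For the uniform weight on $\{0,\dots,S-1\}$ we have $\D(\theta)=1/S$ and $e(\theta)=e_C(S)$. For $\theta_t=(1-\a)\a^t$ we have $\D(\theta)=1-\a$ and $e(\theta)=e_A(\a)$. When the cost is $q$ instead of $g$, we write $q^*$, $e(\theta;q)$, $\k(\d;q)$ and so on. The weak$^*$ closed convex hull is denoted by $\cco$.

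\begin{Proposition}\label{P3}
For every weight $\theta$,
\begin{equation}\label{incl}
W\subset\cco\G_\theta\subset W^{\D(\theta)}.
\end{equation}
Moreover, $W\ne\emptyset$, and $\k$ is nondecreasing with $\k(\d)\to0$ as $\d\downarrow0$.
\end{Proposition}

{\bf Proof.} For an admissible process and $0\le\ph\le1$,
$$
\sum_{t=0}^\infty\theta_t\big(\ph(y(t+1))-\ph(y(t))\big)=-\theta_0\ph(y(0))+\sum_{t=0}^\infty(\theta_t-\theta_{t+1})\ph(y(t+1))\le\D(\theta).
$$
Since each $W^\d$ is convex and compact, the second inclusion follows. The sets $W^\d$, $\d>0$, are thus nonempty, and they decrease to $W$ as $\d\downarrow0$. Hence $W\neq\emptyset$ and $\k$ is nondecreasing. Every limit point, as $\d\downarrow0$, of minimizers in \eqref{LPd} lies in $W$, which gives $\k(\d)\to0$.

Now let $\g\in W$ and $q\in C(G)$. By \eqref{DP} and Proposition \ref{P2},
$$
\int_Gv_t(y)\,d\g\le\theta_t\int_Gq\,d\g+\int_Gv_{t+1}(y)\,d\g.
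$$
Summing over $t<n$ gives $\min_Yv_0\le(\sum_{t<n}\theta_t)\int q\,d\g$. Extending a minimizing finite process to an infinite one and letting $n\to\infty$, we get $\min_{\g'\in\G_\theta}\int q\,d\g'\le\int q\,d\g$. As $q$ is arbitrary, the separation theorem shows that $\g\in\cco\G_\theta$. \hf

\medskip

Estimates of $e(\theta;q)$ translate into estimates for the sets $\G_\theta$. For a convex symmetric subset $B$ of the unit ball of $C(G)$, consider the pseudometric $\sup_{q\in B}\int q\,d(\g'-\g)$ on $\P(G)$, and let $\rho_H^B$ be the corresponding Hausdorff distance. The whole unit ball gives the total variation norm. The choice $B=\{\sum_{j\ge1}2^{-j}c_jq_j\,|\,|c_j|\le1\}$, with $(q_j)$ dense in the unit ball, gives the metric for weak$^*$ convergence used in \cite{GPS}.

\begin{Proposition}\label{P4}
For every weight $\theta$, $\ \rho_H^B(\cco\G_\theta,W)=\sup_{q\in B}e(\theta;q)$.
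\end{Proposition}

{\bf Proof.} By the first inclusion in \eqref{incl}, the left-hand side equals
$$
\sup_{\g\in\cco\G_\theta}\ \min_{\g'\in W}\ \sup_{q\in B}\int_Gq\,d(\g'-\g).
$$
The set $W$ is convex and compact, $B$ is convex, and the integral is affine and continuous in each of $\g'$ and $q$. By Sion's minimax theorem \cite{Si}, the last two operations may be interchanged. This gives the right-hand side. \hf

\section{Validity of (\ref{Res1})}\label{S4}

Along with \eqref{LPd}, consider the dual problem
$$
\mu^*(\d):=\sup_{\psi\in LS}\Big\{\inf_{(y,u)\in G}\{g(y,u)+\psi(f(y,u))-\psi(y)\}-\d\,\osc\psi\Big\}.
$$
For $\d=0$ it is the dual problem of \cite{GPS}. For $\d>0$ it trades the accuracy of $\psi$ against its size, in the manner of Peetre's $K$-functional in approximation theory.

\begin{Theorem}\label{T1}
Let Assumption A hold.

{\rm (a)} For every weight, $0\le e(\theta)\le\k(\D(\theta))$. In particular, $e(\theta)\to0$ as $\D(\theta)\to0$.

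{\rm (b)} $g^*(\d)=\mu^*(\d)$ for all $\d\ge0$, and \eqref{Res1} holds.

{\rm (c)} For every $S\ge1$,
$$
\frac12\k(1/S)\le\max_{1\le T\le S}\frac TS\,e_C(T)\le\k(1/S).
$$
\end{Theorem}

{\bf Proof.} Part (a) follows from Proposition \ref{P3}. It shows that $a(S)\ge0$ and $a(S)/S\to0$. Splitting a process of length $S+T$ into two pieces gives $a(S+T)\le a(S)+a(T)$. Thus Lemma \ref{L1} applies.

By Proposition \ref{P2}, for $\g\in W^\d$ and $\psi\in LS$,
\begin{equation}\label{weak}
\inf_G\{g(y,u)+\psi(f(y,u))-\psi(y)\}\le\int_Gg\,d\g+\d\,\osc\psi.
\end{equation}
Hence $\mu^*(\d)\le g^*(\d)$.

To bound $\mu^*(\d)$ from below, we use the available storage construction of Willems \cite{Wi}. For $\ve>0$, set
\begin{equation}\label{psi}
\psi_\ve(y):=\inf_{S\ge0}\{V(S,y)-S(g^*-\ve)\},\qquad V(0,\cdot):=0.
\end{equation}
The term with index $S$ is at least $\ve S-a(S)$, which is positive for large $S$, and the term with $S=0$ vanishes. So $\psi_\ve$ is the minimum of finitely many functions from $LS$, and $-P(\ve)\le\psi_\ve\le0$. From $V(S+1,y)\le g(y,u)+V(S,f(y,u))$ we obtain
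\begin{equation}\label{sub}
g(y,u)+\psi_\ve(f(y,u))-\psi_\ve(y)\ge g^*-\ve\quad\hbox{on }G.
\end{equation}
Therefore $\mu^*(\d)\ge g^*-\ve-\d P(\ve)$ for all $\ve>0$. For $\d=0$ this proves that $\mu^*(0)=g^*$. For $\d>0$, Lemma \ref{L1}(i) gives
\begin{equation}\label{chain}
g^*-\d\hat a(1/\d)\le\mu^*(\d)\le g^*(\d).
\end{equation}

Conversely, take $p_i,S_i$ as in \eqref{hull} with $x=1/\d$. For $S_i\ge1$, let $\g_i$ be an optimal occupational measure for the uniform weight on $\{0,\dots,S_i-1\}$. Then $\g_i\in W^{1/S_i}$ and $\int g\,d\g_i=g^*-a(S_i)/S_i$. The probability measure $\g:=\d\sum_{i:\,S_i\ge1}p_iS_i\g_i$ belongs to $W^\d$, and
$$
\int_Gg\,d\g=g^*-\d\sum_ip_ia(S_i).
$$
Thus $g^*(\d)\le g^*-\d\hat a(1/\d)$. Together with \eqref{chain}, this proves (b). Part (c) follows from (b) and Lemma \ref{L1}(iv). \hf

\begin{Remark}
{\rm Theorem \ref{T1} contains Theorem 5.1 of \cite{GPS}. The maximum in (c) cannot be replaced by $e_C(S)$: for a cycle on two states with costs $1$ and $-1$, the error is $1/S$ for odd $S$ and $0$ for even $S$. By \eqref{Res1}, the numbers $\s_s$ in \eqref{sigma} are those of Lemma \ref{L1}.}
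\end{Remark}

By an {\em exact dual solution} we mean a bounded Borel function $\psi$ such that $g(y,u)+\psi(f(y,u))-\psi(y)\ge g^*$ on $G$. The equivalence of (i) and (iii) below is the classical criterion for the existence of a storage function (cf.\ \cite{Wi}).

\begin{Corollary}\label{C1}
The following are equivalent: {\rm (i)} there is an exact dual solution; {\rm (ii)} $\k(\d)=O(\d)$ as $\d\downarrow0$; {\rm (iii)} $e_C(S)=O(1/S)$.
\end{Corollary}

{\bf Proof.} Inequality \eqref{weak} holds for bounded Borel $\psi$, so (i) implies (ii). By Theorem \ref{T1}(a), (ii) implies (iii). Under (iii), formula \eqref{psi} with $\ve=0$ defines a bounded Borel function satisfying \eqref{sub}. \hf

\section{Validity and Sharpness of (\ref{Res2}) and (\ref{Res3})}\label{S5}

This section contains two theorems. The first gives the extreme values of the Abel error for a given sensitivity function and maximal cost. The second describes what a bound on the Abel error implies for the Ces\`aro error.

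\begin{Theorem}\label{T2}
{\rm (a)} Under Assumption A, inequalities \eqref{Res2} hold for all $\a\in(0,1)$.

{\rm (b)} Let $M\ge0$, and let $(\s_s)_{s\ge1}$ be any nonincreasing sequence tending to zero. There is $g\in C([0,1])$ such that both uncontrolled systems
$$
f_1(y)=y/2,\qquad f_2(y)=\min\{2y,1\}\qquad\hbox{on }Y=[0,1]
$$
have $M_g=M$ and $Se_C(S)=S\k(1/S)=\s_1+\dots+\s_S$ for all $S$. For all $\a$, the upper bound in \eqref{Res2} is an equality for $f_1$, and the lower bound is an equality for $f_2$.
\end{Theorem}

\begin{Theorem}\label{T3}
Let $M>0$, let $\omega:(0,1)\to[0,\infty)$ satisfy $\omega(\a)\to0$ as $\a\uparrow1$, and put
$$
\Phi(s):=\inf_{0<\a<1}\frac{\omega(\a)+M\a^s}{1-\a^s},\qquad s=1,2,\dots
$$
Consider the class of all systems and costs satisfying Assumption A and
\begin{equation}\label{class}
M_g\le M,\qquad e_A(\a)\le\omega(\a)\quad\hbox{for all }\a\in(0,1).
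\end{equation}

{\rm (a)} Every member of the class satisfies $\s_s\le\Phi(s)$ for all $s$, and so
$$
e_C(S)\le\k(1/S)\le\frac1S\sum_{s=1}^S\Phi(s).
$$

{\rm (b)} If $\sum_s\Phi(s)=\infty$, then some member of the class, with $Y=[0,1]$ and $f=f_2$, satisfies
$$
\lim_{S\to\infty}\frac{Se_C(S)}{\sum_{s=1}^S\Phi(s)}=1.
$$

{\rm (c)} All members of the class have exact dual solutions if and only if $\sum_s\Phi(s)<\infty$.
\end{Theorem}

Note that $\Phi$ is nonincreasing. It tends to zero, because $\lim_s\Phi(s)\le\omega(\a)$ for every $\a$.

The proofs rest on two propositions and a lemma. Given a sequence $(\s_s)$ and a constant $M$, write
$$
L_T(\a):=(1-\a)\sum_{t=0}^{T-1}\a^t\s_{T-t}-M\a^T,\qquad T\ge0.
$$
For an admissible process, put $b_t:=g^*-g(y(t),u(t))$. Then $a(S)$ is the maximum of $\sum_{t<S}b_t$, and $e_A(\a)$ is the maximum of $(1-\a)\sum_t\a^tb_t$, over all admissible processes. We shall use the identity
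\begin{equation}\label{abel}
(1-\a)\sum_{t=0}^\infty\a^tb_t=(1-\a)^2\sum_{k=1}^\infty\a^{k-1}\sum_{t=0}^{k-1}b_t,
\end{equation}
which is valid for every bounded sequence.

\begin{Proposition}\label{P5}
For all $\a\in(0,1)$,
\begin{equation}\label{upper}
e_A(\a)\le(1-\a)^2\sum_{k=1}^\infty k\a^{k-1}e_C(k)\le(1-\a)\sum_{t=0}^\infty\a^t\s_{t+1}.
\end{equation}
\end{Proposition}

{\bf Proof.} We have $\sum_{t<k}b_t\le a(k)\le\hat a(k)=\sum_{t<k}\s_{t+1}$. It remains to apply \eqref{abel} to $(b_t)$ and to $(\s_{t+1})$. \hf

\medskip

The next proof selects a process all of whose initial segments are good. This idea is familiar from the Pliss lemma and from Gr\"une's Lemma 3.8 in \cite{Gr}, a discrete version of which is used in \cite{GPS}. We make the selection at the corners of $\hat a$, where it involves no loss.

\begin{Proposition}\label{P6}
Let $(\s_s)$ be given by \eqref{sigma} and let $M=M_g$. Then $L_T(\a)\le e_A(\a)$ for all $T\ge0$ and $\a\in(0,1)$.
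\end{Proposition}

{\bf Proof.} For $T=0$ we have $L_0(\a)=-M\le0\le e_A(\a)$.

Call $T\ge1$ a corner if $\s_T>\s_{T+1}$. Let $T$ be a corner. By Lemma \ref{L1}(iii), there is an infinite admissible process with $\sum_{t<T}b_t=\hat a(T)$. For $k\le T$, its shift by $k$ steps is admissible, so $\sum_{t=k}^{T-1}b_t\le a(T-k)\le\hat a(T-k)$. Subtracting, we get
\begin{equation}\label{prefix}
\sum_{t=0}^{k-1}b_t\ge\sum_{t=0}^{k-1}\s_{T-t}.
\end{equation}
Set $\s_s:=-M$ for $s\le0$. Since $b_t\ge-M$, inequality \eqref{prefix} then holds for all $k$. By \eqref{abel},
$$
e_A(\a)\ge(1-\a)\sum_{t=0}^\infty\a^tb_t\ge(1-\a)\sum_{t=0}^\infty\a^t\s_{T-t}=L_T(\a).
$$

Now let $T\ge1$ be arbitrary. Let $T_1$ be the largest corner less than $T$, or $0$ if there is none. Let $T_2$ be the least corner not less than $T$, or $\infty$ if there is none. For integers $s$ with $T_1<s\le T_2$ we have $\s_s=\s_T$. The recursion $L_s(\a)=(1-\a)\s_s+\a L_{s-1}(\a)$ gives, for these $s$,
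$$
L_s(\a)-\s_T=\a^{s-T_1}(L_{T_1}(\a)-\s_T).
$$
If $T_2<\infty$, it follows that $L_T(\a)$ lies between $L_{T_1}(\a)$ and $L_{T_2}(\a)$. If $T_2=\infty$, then $\s_T=0$, and $L_T(\a)$ lies between $L_{T_1}(\a)$ and $0$. In both cases $L_T(\a)\le e_A(\a)$. \hf

\medskip

{\bf Proof of Theorem \ref{T2}.} Part (a) is given by Propositions \ref{P5} and \ref{P6}. For (b), put
$$
g(0):=0,\qquad g(2^{-s}):=-\s_s\quad(s\ge1),\qquad g(1):=M,
$$
and let $g$ be affine on each interval $[2^{-s},2^{-s+1}]$. This function is continuous because $\s_s\to0$. For $i=1,2$ and every $t$, the composition of $g$ with the $t$-th iterate of $f_i$ is affine on each of these intervals. Hence only the initial states $0$ and $2^{-T}$, $T\ge0$, need to be compared.

The state $0$ is fixed and has zero cost. With $\s_0:=-M$, the values of $-g$ along the trajectory from $2^{-T}$ are
$$
\s_T,\s_{T+1},\s_{T+2},\dots\ \hbox{ for }f_1,\qquad
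\s_T,\s_{T-1},\dots,\s_0,\s_0,\dots\ \hbox{ for }f_2.
$$
In both systems, therefore, $\min_yV(S,y)=-(\s_1+\dots+\s_S)$. By Theorem \ref{T1}(a), $g^*=0$. Thus $M_g=M$ and $a(S)=\s_1+\dots+\s_S$. This sequence is concave, so it equals $S\k(1/S)$ by \eqref{Res1}.

For $f_1$, the initial state $1/2$ attains the upper bound in \eqref{Res2}. For $f_2$, we have $e_A(\a)=\max\{0,\sup_TL_T(\a)\}$. This equals $\sup_TL_T(\a)$, since $L_T(\a)\to0$ as $T\to\infty$. \hf

\medskip

Theorem \ref{T2}(b) reduces the sharpness in Theorem \ref{T3} to the following statement, which is proved in the Appendix.

\begin{Lemma}\label{L2}
Let $M$, $\omega$ and $\Phi$ be as in Theorem \ref{T3}. There is a nonincreasing sequence $(\s_s)$ tending to zero such that:

{\rm (i)} $L_T(\a)\le\omega(\a)$ for all $T\ge0$ and $\a\in(0,1)$;

{\rm (ii)} for every $c>1$ there is $K_c$ with $\sum_{s=1}^S\Phi(s)\le c^2\sum_{s=1}^S\s_s+K_c$ for all $S$.
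\end{Lemma}

{\bf Proof of Theorem \ref{T3}.} Since $(\s_s)$ is nonincreasing, Proposition \ref{P6} gives
$$
(1-\a^s)\s_s-M_g\a^s\le e_A(\a).
$$
Together with \eqref{sigma} and Theorem \ref{T1}(a), this proves both \eqref{Res3} and (a).

For (b), apply Theorem \ref{T2}(b) with $f=f_2$ to the sequence of Lemma \ref{L2}. By (i), the resulting system satisfies \eqref{class}. The ratio in (b) is at most $1$ by (a). By (ii) and the divergence of $\sum_s\Phi(s)$, its lower limit is at least $c^{-2}$ for every $c>1$.

Part (c) follows from (a), (b) and Corollary \ref{C1}. \hf

\begin{Corollary}\label{C2}
Let Assumption A hold, and let $C>0$, $0<p\le1$, $\beta\ge0$.

{\rm (i)} If $e_C(S)\le CS^{-p}$ for all $S$, then, as $\a\uparrow1$,
$$
e_A(\a)\le(1+o(1))\,C(1-\a)^p\int_0^\infty x^{1-p}e^{-x}dx.
$$

{\rm (ii)} If $e_A(\a)\le C(1-\a)^p$ for all $\a$, then \eqref{power} holds.

{\rm (iii)} In each of {\rm (i)} and {\rm (ii)}, some system satisfying the hypothesis gives asymptotic equality in the conclusion.

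{\rm (iv)} The estimate $e_A(\a)=O\big((1-\a)|\ln(1-\a)|^{-\beta}\big)$ as $\a\uparrow1$ guarantees an exact dual solution if and only if $\beta>2$.
\end{Corollary}

{\bf Proof.} Part (i) follows from \eqref{upper} by comparing $\sum_kk^{1-p}\a^{k-1}$ with an integral. Asymptotic equality holds for the system $f_1$ with $\s_1+\dots+\s_S=CS^{1-p}$, $S\ge1$.

Next, take any $M>0$ and the decreasing function
$$
\omega(\a):=C(1-\a)^p(1+|\ln(1-\a)|)^{-\beta}.
$$
We claim that
\begin{equation}\label{Phi}
\Phi(s)\sim\phi(s):=Cp^ps^{-p}(\ln s)^{p-\beta}\quad\hbox{as }s\to\infty.
\end{equation}
For $\eta>0$ and $s\ge2$, let $\a_s:=s^{-\eta/s}$. Then $\a_s^s=s^{-\eta}$ and $\omega(\a_s)\sim(\eta/p)^p\phi(s)$. If $\eta>p$, the choice $\a=\a_s$ gives $\limsup\Phi/\phi\le(\eta/p)^p$. Considering $\a\le\a_s$ and $\a>\a_s$ separately, we also have $\Phi(s)\ge\min\{\omega(\a_s),Ms^{-\eta}\}$. If $\eta<p$, this gives $\liminf\Phi/\phi\ge(\eta/p)^p$. Letting $\eta\to p$ proves \eqref{Phi}.

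For $\beta=0$, the sum $\sum_{s\le S}\Phi(s)$ is therefore asymptotic to $\frac{Cp^p}{1-p}S^{1-p}\ln^pS$ if $p<1$, and to $\frac C2\ln^2S$ if $p=1$. Parts (a) and (b) of Theorem \ref{T3} now give (ii) and its sharpness.

Finally, $e_A$ is bounded, so the estimate in (iv) means that $e_A\le\omega$ on $(0,1)$ with $p=1$ and some $C$. By \eqref{Phi}, the series $\sum_s\Phi(s)$ then converges exactly when $\beta>2$. Theorem \ref{T3}(c) completes the proof. \hf

\begin{Remark}
{\rm The logarithmic loss comes from states whose long-run cost exceeds $g^*$. Suppose that $(1-\a)V_\a(y)\le g^*+R$ for all $y$, where $R\ge0$. Follow the process in \eqref{prefix} up to a corner $T$, and continue with a process optimal for the discounted problem. Since $\sum_{t<k}b_t\ge k\s_T$ for $k\le T$, summation by parts gives $e_A(\a)\ge(1-\a^T)\s_T-R\a^T$. If $\s_s>0$, there is a corner $T\ge s$ with $\s_T=\s_s$. Hence $(1-\a^s)\s_s\le e_A(\a)+R\a^s$ for all $s$. In particular, if $|(1-\a)V_\a(y)-g^*|\le C(1-\a)^p$ for all $y$ and $\a$, then the choice $\a=1-1/s$ gives $\s_s=O(s^{-p})$, without the logarithm of \eqref{Phi}.}
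\end{Remark}

\section{Validity of (\ref{Res4})}\label{S6}

Fix an admissible process $(y(t),u(t))$, $0\le t<S$, with terminal state $y(S)$. A {\em move} is a step of one of two kinds:
\begin{itemize}
\item a forward move from $y$ to $f(y,u)$, for any $(y,u)\in G$;
\item a backward move from $y(t+1)$ to $y(t)$, for any $0\le t<S$.
\end{itemize}
These moves are the arcs of the residual network of the process, a standard construction in the theory of network flows \cite{AMO}. The {\em return time} of the process is the least number of moves leading from $y(S)$ to $y(0)$. It is at most $S$. Let $N(S)$ be the largest return time of an admissible process of length $S$.

\begin{Theorem}\label{T4}
Under Assumption A, inequalities \eqref{Res4} hold for all $S\ge1$. Moreover, the following are equivalent, the suprema being over the unit ball of $C(G)$:

{\rm (i)} $N(S)/S\to0$ as $S\to\infty$;

{\rm (ii)} $\sup_qe_C(S;q)\to0$ as $S\to\infty$;

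{\rm (iii)} $\sup_qe_A(\a;q)\to0$ as $\a\uparrow1$;

{\rm (iv)} $\sup_qe(\theta;q)\to0$ as $\D(\theta)\to0$.
\end{Theorem}

By Proposition \ref{P4}, these suprema are the Hausdorff distances in total variation between $W$ and the corresponding sets $\cco\G_\theta$. Thus (i) is the exact condition under which the convergence of sets in Theorem 5.7 of \cite{GPS} holds in total variation.

\medskip

{\bf Proof.} We begin with the upper bound. Take a process of length $S$ and a shortest chain of moves from $y(S)$ to $y(0)$, of length $r\le N(S)$. The chain visits no state twice, so its backward moves correspond to distinct times $t$. Let $I$ be the set of these times, and let $z_j\in G$ be the pairs used in the forward moves. Put
$$
\xi:=\sum_{0\le t<S,\ t\notin I}D_{(y(t),u(t))}+\sum_jD_{z_j}.
$$
For $\ph\in C(Y)$, the integral $\int(\ph(f(y,u))-\ph(y))\,d\xi$ is the increment of $\ph$ along the process plus its increment along the chain, which is zero. So $\xi$ is a nonnegative multiple of an element of $W$, and $\int(q^*-q)\,d\xi\le0$. If $\|q\|_\infty\le1$, then $|q^*-q|\le2$, and
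$$
\sum_{t=0}^{S-1}(q^*-q(y(t),u(t)))\le\sum_{t\in I}(q^*-q(y(t),u(t)))-\sum_j(q^*-q(z_j))\le2r.
$$
This proves the upper bound in \eqref{Res4}.

For the lower bound, take a process with return time $r=N(S)$. Let $Z_k$ be the set of states from which $y(0)$ can be reached in at most $k$ moves. Then $Z_0=\{y(0)\}$, and $Z_{k+1}$ is the union of $Z_k$, the projection of $G\cap f^{-1}(Z_k)$ on $Y$, and a finite set. Hence all $Z_k$ are compact, and
$$
d(y):=\min\big\{r,\ \inf\{k\,|\,y\in Z_k\}\big\}
$$
is a bounded Borel function with $d(y(0))=0$ and $d(y(S))=r$.

Put $h(y,u):=d(y)-d(f(y,u))$ and $F:=\{(y(t),u(t))\,|\,0\le t<S\}$. The forward moves give $h\le1$ on $G$, and the backward moves give $h\ge-1$ on $F$. The continuous functions
$$
q_n(z):=\min\Big\{1,\ \min_{w\in F}\{h(w)+n\,{\rm dist}(z,w)\}\Big\},\quad z\in G,
$$
satisfy $\|q_n\|_\infty\le1$. They increase to the function $\tilde q$ that equals $h$ on $F$ and $1$ elsewhere. Note that $\tilde q\ge h$ on $G$.

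Let $\g_n\in W$ be optimal for $q_n$, and let $\g\in W$ be a limit point of $(\g_n)$. For $n\ge k$ we have $q_n^*\ge\int q_k\,d\g_n$, so $\lim_nq_n^*\ge\int q_k\,d\g$. By monotone convergence and Proposition \ref{P2},
$$
\lim_{n\to\infty}q_n^*\ge\int_G\tilde q\,d\g\ge\int_Gh\,d\g\ge0.
$$
On the other hand, $\sum_{t<S}q_n(y(t),u(t))\le\sum_{t<S}h(y(t),u(t))=-r$. Therefore $e_C(S;q_n)\ge q_n^*+r/S$, and letting $n\to\infty$ proves the lower bound.

By \eqref{Res4}, (i) and (ii) are equivalent. The first inequality in \eqref{upper} shows that (ii) implies (iii). Under (iii), apply Theorem \ref{T3}(a) with $M=2$ and $\omega(\a)=\sup_qe_A(\a;q)$. It gives $\sup_q\k(1/S;q)\to0$, and (iv) follows from Theorem \ref{T1}(a) and the monotonicity of $\k$. Finally, (ii) is a special case of (iv). \hf

\begin{Remark}
{\rm If the endpoint of every finite process can be steered back to its starting point in at most $n$ steps, then $N(S)\le n$. For an uncontrolled system with an orbit of infinitely many points, $N(S)=S$. The following example shows that intermediate growth also occurs.

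For $n\ge1$, take the graph on $\{0,\dots,2^n-1\}$ with the arcs $k\to k+1$ and with a jump from the last to the first element of every dyadic block $\{j2^i,\dots,(j+1)2^i-1\}$, $0\le i\le n$. Blocks of size one give loops. Place the vertices of the $n$-th graph at distinct points of $(2^{-n-1},2^{-n})$, and let $Y$ consist of all these points and $0$. Let $f(y,u)=u$, let $U(y)$ be the set of successors of $y$, and let $U(0)=\{0\}$. The standing assumptions hold.

Every move complements some number of final binary digits of a vertex. So it changes the number of pairs of unequal adjacent digits by at most one. Let $2^n\le S<2^{n+1}$. A process that climbs from the vertex $0$ to a vertex with $n$ alternating digits, and then waits there, has return time at least $n-1$.

Conversely, erase the cycles from any process of length $S$. After a jump, the remaining path cannot revisit the end of that block, and a jump within the block would close a cycle. So the path consists of at most one jump and two increasing runs. Each run is a disjoint union of $O(\ln S)$ dyadic blocks and can be undone with at most two moves per block. Thus $N(S)$ is of order $\ln S$, and the uniform error in \eqref{Res4} is of exact order $(\ln S)/S$.}
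\end{Remark}

\section{Appendix}\label{S7}

{\bf Proof of Lemma \ref{L1}.} The maximum defining $P(\ve)$ is attained because $a(S)=o(S)$. We have $\hat a(0)=0$ and
\begin{equation}\label{line}
0\le\hat a(x)\le\ve x+P(\ve).
\end{equation}
Being concave and nonnegative on a half-line, $\hat a$ is nondecreasing.

(i) Let $\ve_0\ge0$ be a supergradient of $\hat a$ at $x>0$. For $\ve>\ve_0$ we have $P(\ve)\le\hat a(x)-\ve_0x$. Let $\ve\downarrow\ve_0$ and use \eqref{line}.

(ii) The sequence is nonincreasing by concavity, and $0\le\s_s\le\hat a(s)/s\le\ve+P(\ve)/s$ for every $\ve>0$.

(iii) Choose $\ve\in(\s_{T+1},\s_T)$. Then $T$ is the only maximizer of $\hat a(S)-\ve S$ over the nonnegative integers. If $S_0$ attains $P(\ve)$, then by \eqref{line}
$$
\hat a(T)-\ve T\le P(\ve)=a(S_0)-\ve S_0\le\hat a(S_0)-\ve S_0.
$$
Hence $S_0=T$ and $a(T)=\hat a(T)$.

(iv) Let $A:=\max_{T\le S}a(T)$. Since $\hat a$ is nondecreasing, $A\le\hat a(S)$. Subadditivity gives $a(T)\le(T/S+1)A$ for all $T$. This bound is affine in $T$, so $\hat a(S)\le2A$. \hf

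\bigskip

{\bf Proof of Lemma \ref{L2}.} For $\ve\in(0,1)$, put
$$
\tau(\ve):=\inf\Big\{\frac1{|\ln\a|}\,\Big|\ \omega(\a)\le\ve\Big\},\qquad
w(\ve):=\frac1{\ve(1-\ln\ve)^2}.
$$
The function $\tau$ is finite and nonincreasing, and $\int_0^1w(\ve)\,d\ve=1$. Let $n(\ve)$ be the integer part of $\tau(\ve)\ln(1+Mw(\ve))$, and define
$$
\s_s:={\rm meas}\,\{\ve\in(0,1)\,|\,n(\ve)\ge s\},
$$
where meas is the Lebesgue measure. This sequence is nonincreasing. It tends to zero because $n(\ve)$ is finite for every $\ve$.

(i) Summing a geometric progression under the integral sign, we get
$$
L_T(\a)+M\a^T=(1-\a)\sum_{s=1}^T\a^{T-s}\s_s=\int_0^1\big(\a^{T-\min\{T,n(\ve)\}}-\a^T\big)\,d\ve.
$$
The integrand is at most $1$, so the values $\ve<\omega(\a)$ contribute at most $\omega(\a)$. If $\ve\ge\omega(\a)$, then $\tau(\ve)\le1/|\ln\a|$. Hence $\a^{-n(\ve)}\le1+Mw(\ve)$, and the integrand is at most $M\a^Tw(\ve)$. These values of $\ve$ contribute at most $M\a^T$. Thus $L_T(\a)\le\omega(\a)$.

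(ii) Fix $c>1$. For $\ve>0$, let $k(\ve)$ be the number of indices $s\ge1$ with $\Phi(s)>c\ve$. This function is finite and nonincreasing, and it vanishes for $\ve\ge\Phi(1)$. Since $\Phi$ is nonincreasing,
\begin{equation}\label{cake}
\sum_{s=1}^S\Phi(s)=c\int_0^\infty\min\{S,k(\ve)\}\,d\ve,\qquad
\sum_{s=1}^S\s_s=\int_0^1\min\{S,n(\ve)\}\,d\ve.
\end{equation}
Let $\ve\in(0,1)$. If $\Phi(s)>c\ve$ and $\omega(\a)\le\ve$, then $\ve+M\a^s>c\ve(1-\a^s)$, that is,
$$
s<\frac1{|\ln\a|}\ln\frac{M+c\ve}{(c-1)\ve}.
$$
Taking the infimum over such $\a$, we obtain
$$
k(\ve)\le\tau(\ve)\ln\frac{M+c\ve}{(c-1)\ve}.
$$
As $\ve\downarrow0$, both this logarithm and $\ln(1+Mw(\ve))$ are asymptotic to $\ln(1/\ve)$. So there is $\ve_c\in(0,1)$ such that $k(\ve)\le c(n(\ve)+1)$ for $\ve<\ve_c$. For these $\ve$,
$$
\min\{S,k(\ve)\}\le c\min\{S,n(\ve)\}+c.
$$
By \eqref{cake},
$$
\sum_{s=1}^S\Phi(s)\le c^2\sum_{s=1}^S\s_s+c^2+c\int_{\ve_c}^\infty k(\ve)\,d\ve.
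$$
The last integral is finite and does not depend on $S$. \hf

\end{document}
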